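Claude

*Autonomous unpublished manuscript*

*Research Note*

# Irrational Deals and Path Length in Multiagent Contract Negotiation

## Abstract

We consider $n$ agents who reallocate $m$ resources by passing one resource at a time. A reallocation that can be achieved by individually rational deals of this kind may need exponentially many of them. We ask how much is saved, for such reallocations, when up to $t$ of the deals may be irrational. For fixed $n\ge2$ and $\varepsilon>0$, and all $t\le(1-\varepsilon)m$, we show that the worst-case length of a shortest sequence is $\beta_n(t/m)^m$ up to a factor polynomial in $m$. Here $\beta_n$ is an explicit function arising from isoperimetry in the Hamming graph. For two agents, $\beta_2(\gamma)=2^{H((1-\gamma)/2)}$, where $H$ is the binary entropy. In our examples all utility functions are monotone, all but one are additive, and one further irrational deal reduces the length to at most $m$. We also determine which budgets guarantee polynomial length. With two agents, $m-t$ must be bounded. With three or more, even $m-2$ irrational deals may leave the length exponential, whereas $m-1$ always give length at most $m$.

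## 1. Introduction

A group of agents can redistribute resources without an auctioneer by agreeing a sequence of small deals. Two restrictions on such deals are common: each should move a single resource, and each should be rational, in the sense that side payments can make it profitable for its participants. The setting is as follows.

**Definition 1** *A* resource allocation setting *consists of agents $A_0,\dots,A_{n-1}$ with $n\ge2$, a set $\mathcal R$ of $m$ indivisible resources, and utility functions $u_i:2^{\mathcal R}\to\mathbb Q$. An* allocation *is a partition $P=\langle P_0,\dots,P_{n-1}\rangle$ of $\mathcal R$. Its* welfare *is $\sigma(P)=\sum_iu_i(P_i)$.*

Sandholm (1998) showed that the two restrictions together make some welfare-improving reallocations unreachable. Dunne (2005) showed that those which remain reachable may need $(77/256)2^m-2$ deals. Without the rationality restriction, $m$ deals always suffice.

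Dunne closes by proposing a compromise between these extremes: keep to single-resource deals, but tolerate a limited number of irrational ones. He asks whether one extra irrational deal can separate exponential from short sequences, and whether $o(m)$ irrational deals can guarantee sequences of polynomial length. Our aim is to determine the trade-off between the number of irrational deals and the length of negotiation.

### 1.1 Preliminary Definitions

**Definition 2** *A* deal *is a pair $\delta=\langle P,Q\rangle$ of distinct allocations. It is an* $O$-contract *if exactly one resource changes owner. It is* individually rational *(IR) if $\sigma(Q)>\sigma(P)$, and* irrational *otherwise. It is a* loss *if $\sigma(Q)<\sigma(P)$. A* path *realising $\delta$ is a sequence of $O$-contracts leading from $P$ to $Q$, and its* length *is the number of these. An* IR path *is one in which every deal is IR.*

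Every IR deal has a path of length at most $m$ with at most $m-1$ irrational deals: move each resource directly to its new owner, and note that some step must raise the welfare. With a smaller budget there may be no path at all. For example, take two agents with $u_1=0$, $u_0(\mathcal R)=1$, and $u_0(S)=-|S|$ for $S\ne\mathcal R$. Giving everything to $A_0$, starting from nothing, takes $m-1$ losses.

No smaller budget therefore makes every IR deal realisable. The substantial question concerns *length*, for the deals that rational agents could realise anyway.

**Definition 3** *Let $L_t(\delta)$ be the length of a shortest path that realises $\delta$ and contains at most $t$ irrational deals. Let $\rho(n,m,t)$ be the maximum of $L_t(\delta)$ over all settings with $n$ agents and $m$ resources, and all deals $\delta$ that can be realised by an IR path.*

Thus $\rho(n,m,0)$ is the quantity studied by Sandholm and Dunne. The function $\rho$ is non-increasing in $t$, and $\rho(n,m,m-1)\le m$.

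Logarithms are to base 2, and $[n]=\{0,\dots,n-1\}$. Put $a=\lfloor n/2\rfloor$, $b=\lceil n/2\rceil$ and $q(y)=(a+by)(b+ay)$. For $0\le\gamma\le1$ define

$$\beta_n(\gamma)=\inf_{0<y\le1}\sqrt{q(y)/y^{1-\gamma}} .$$

This decreases from $\beta_n(0)=n$ to $\beta_n(1)=\sqrt{ab}$. For even $n$ it equals $\frac n2\,2^{H((1-\gamma)/2)}$.

| $\gamma$ | 0 | 0.5 | 0.9 | 1 |
|---|---|---|---|---|
| $\beta_2(\gamma)$ | 2 | 1.755 | 1.220 | 1 |
| $\beta_3(\gamma)$ | 3 | 2.592 | 1.743 | 1.414 |

Table 1: Values of the base $\beta_n(\gamma)$.

For fixed $n\ge2$, our results are the following.

a. For fixed $\varepsilon>0$ and $t\le(1-\varepsilon)m$, the value of $\rho(n,m,t)$ is $\beta_n(t/m)^m$ up to a polynomial factor (Corollary 1).

b. For each such $t$ and large $m$, this bound is attained by a deal with $L_{t+1}(\delta)\le m$ (Theorem 2).

c. The function $\rho(n,m,t(m))$ is polynomially bounded if and only if either $n=2$ and $m-t(m)$ is bounded above, or $n\ge3$ and $t(m)\ge m-1$ for all large $m$ (Corollary 2).

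Our lower bounds count only losses against the budget, so they do not depend on treating ties as irrational.

We call a setting *simple* if every utility function is monotone and $u_1,\dots,u_{n-1}$ are additive. Adding the same large multiple of $|S|$ to every $u_i(S)$ makes all utilities monotone, preserves additivity, and changes $\sigma$ by a constant. We therefore ignore monotonicity in the constructions.

Section 2 proves the upper bound. Section 3 gives the matching construction, and Section 4 treats budgets close to $m$. Related work is discussed in Section 5, and the final section gives conclusions.

## 2. An Upper Bound on Path Length

Identify allocations with words in $[n]^m$. The Hamming distance $d(x,x')$ is then the least number of $O$-contracts joining $x$ to $x'$. The following is an isoperimetric inequality of a standard kind. We prove it, by the method of Maurey (1991) and Talagrand (1995), because we need the exact constant.

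**Lemma 1** *Let $0\le t\le m$. If $X,Y\subseteq[n]^m$ and $d(x,x')\ge t$ for all $x\in X$ and $x'\in Y$, then $|X||Y|\le\beta_n(t/m)^{2m}$.*

*Proof.* Fix $0<y\le1$. We claim that non-negative functions $f,g$ on $[n]^k$ with $f(x)g(x')\le y^{-d(x,x')}$ for all $x,x'$ satisfy $(\sum f)(\sum g)\le(q(y)/y)^k$.

Let $k=1$. We may rescale so that $\max g=1$, and then $f\le1/y$. The function $F=\max(f,1)$ takes values in $[1,1/y]$, with $f\le F$ and $g\le1/F$. The product $(\sum F)(\sum1/F)$ is convex in each value of $F$. It is therefore largest when some number $j$ of these values equal $1/y$ and the others equal 1. In that case it is

$$n^2+j(n-j)(y+1/y-2)\ \le\ n^2+ab(y+1/y-2)\ =\ q(y)/y .$$

For $k>1$, let $f_i$ and $g_i$ be the sums of $f$ and $g$ over words ending in $i$. By induction, $f_ig_j\le(q(y)/y)^{k-1}y^{-d(i,j)}$. The case $k=1$ now gives the claim.

Take $f=y^{-t}\mathbf 1_X$ and $g=\mathbf 1_Y$. Then $|X||Y|\le(q(y)/y^{1-t/m})^m$, and we take the infimum over $y$. □

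**Theorem 1** *For all $n\ge2$ and $0\le t\le m$, $\ \rho(n,m,t)\le2\beta_n(t/m)^m+t$.*

*Proof.* Put $\ell=\lfloor\beta_n(t/m)^m\rfloor+1$ and take an IR path realising $\delta$. Its allocations are distinct. If there are fewer than $\ell$ of them, the path is already short enough.

Otherwise, by Lemma 1, one of its first $\ell$ allocations is at distance less than $t$ from one of its last $\ell$. Follow the path to the former, move directly to the latter, and follow the path to its end. This uses at most $2(\ell-1)+t$ deals, of which at most $t$ are irrational. □

## 3. Lower Bounds on Path Length – General Budgets

The proof of Theorem 1 spends the whole budget on one short-cut and ignores the middle of the path. We now show that, in the worst case, little more can be achieved.

**Theorem 2** *For each $n\ge2$ there is a constant $c$ with the following property. For all sufficiently large $m$ and all $0\le t\le m-c\log m$, there is a simple setting with $n$ agents and $m$ resources, and a deal $\langle P,Q\rangle$, such that:*

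*a. some IR path realises $\langle P,Q\rangle$;*

*b. some path of length at most $m$, with at most $t+1$ irrational deals, realises $\langle P,Q\rangle$;*

*c. every path that realises $\langle P,Q\rangle$ with at most $t$ losses has length at least*

$$\left(\frac{m-t}{2m}\right)^{c\log m}\beta_n(t/m)^m .$$

**Corollary 1** *For fixed $n\ge2$ and $\varepsilon>0$, uniformly for $0\le t\le(1-\varepsilon)m$,*

$$m^{-O(1)}\,\beta_n(t/m)^m\ \le\ \rho(n,m,t)\ \le\ 2\beta_n(t/m)^m+t .$$

*Proof.* Combine Theorems 1 and 2, noting that $(\varepsilon/2)^{c\log m}=m^{-O(1)}$. □

### 3.1 Overview

All our constructions share the following features. The agent $A_0$, called the *broker*, is the only one whose utility is not additive. Some of its bundles are *live* and the rest are *dead*. An allocation has the status of the broker's bundle, and every live allocation has greater welfare than every dead one. There is also an integer function $\phi$ on allocations, the *height*, which an $O$-contract changes by at most one.

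A *hop* is the part of a path between two successive live allocations. The *surplus* of any part of a path is the number of losses in it, minus its net increase in height. To show that a short path has many losses, we bound its surplus from below.

The difficulty is that the IR path must itself gain height, and a competing path may borrow the steps in which it does so. We separate these steps by many *stages*, in each of which the agents run through all allocations of the goods that have the current height. A path with few losses cannot disturb every stage. It must either complete a stage, which takes too long, or jump over several, which wastes more losses than the borrowed steps save.

The broker cannot see the other agents' bundles. It keeps track of what they should hold by means of $O(\log m)$ control resources. Prices are chosen so that the discrepancy between its record and the truth can move in only one direction unless a loss occurs.

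### 3.2 Registers

A *dial* is a list of $p\ge2$ resources, a *cell* is a list of $h$ dials, and a *register* is a list of ten cells. All dials are disjoint, so a register has $10hp$ resources.

A register is either *positive* or *negative*. In a positive register, a set *shows* the letter $j\in[p]$ on a dial if it contains resource $j$ of that dial and no other. In a negative register, it shows $j$ if it contains all resources of the dial except resource $j$. Negative registers are needed only in Section 4. A set shows the *name* $v\in[p]^h$ on a cell if it shows the letters of $v$ on the dials of that cell. Let $\kappa(v)$ be the subset of the register showing $v$ on all ten cells.

The *track* from $v$ to $v'\ne v$ is the sequence of sets from $\kappa(v)$ to $\kappa(v')$ obtained as follows. Treat the cells in order. Within a cell, change each incorrect dial by first adding one resource and then removing one. No resource changes twice along a track.

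The *midpoint* of the track shows $v'$ on cells 1–5 and $v$ on cells 6–10. Sets before the midpoint *belong to* $v$, and sets after it belong to $v'$.

**Lemma 2** *Consider a directed graph on distinct names, without loops and with at most one arc between any two vertices. Let $T$ and $T'$ lie on the tracks of two different arcs.*

*a. If the arcs have no common endpoint, then $|T\setminus T'|\ge8$.*

*b. If $|T\triangle T'|\le1$, then the arcs have a common endpoint to which both $T$ and $T'$ belong.*

*Proof.* A set on a track shows an endpoint of its arc on all cells but at most one. So there are eight cells on which both $T$ and $T'$ show names. Whenever these names differ, the cell contains an element of $T\setminus T'$ and an element of $T'\setminus T$. This proves (a).

In (b) the names must agree on all eight cells, so both sets show the unique common endpoint there. A set on a track that shows an endpoint on six or more cells belongs to that endpoint. □

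Consequently each set on a track is either the midpoint of exactly one arc, or belongs to exactly one vertex. If two such sets differ in one resource, then either they belong to the same vertex, or one is a midpoint and the other is next to it on its track.

### 3.3 The Setting

Put $h=\lceil9\log m\rceil$. Set aside a set $C$ of $20h$ or $20h+1$ *control resources*, so that $s=m-|C|$ is even. Within $C$ fix a positive register with $p=2$. The other $s$ resources are the *goods*. By taking $c$ large we may assume that $m-t\ge2(|C|+2)$.

**Words.** Number the goods $1,\dots,s$ and record their owners in a word $x\in[n]^s$. Give good $r$ a set $D_r\subset[n]$ of *destinations*, with $|D_r|=a$ for $r\le s/2$ and $|D_r|=b$ otherwise. For a word $\alpha$ on any set of positions, put

$$\phi(\alpha)=|\{r:\alpha_r\in D_r\}|,\qquad z(\alpha)=\sum_r\alpha_r,\qquad\lambda(\alpha)=\sum_r\alpha_rn^{s-r}.$$

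Words are ordered by $\lambda$, that is, lexicographically. The height of an allocation is $\phi(x)$.

Let $\mathcal X_w$ be the set of words in $[n]^s$ of height $w$. Its size $N_w$ is the coefficient of $y^w$ in $q(y)^{s/2}$. These coefficients are symmetric, and they are log-concave because $q$ has real roots. Put

$$w_0=\lfloor(s-t-1)/2\rfloor,\qquad w_1=w_0+t+1 .$$

Then $1\le w_0<w_1\le s-w_0$, so $N_w\ge N_{w_0}$ whenever $w_0\le w\le w_1$. Choose $x^P\in\mathcal X_{w_0}$ and $x^Q\in\mathcal X_{w_1}$ differing in exactly $t+1$ positions. We use the constants

$$W=4s+1,\quad K=4ns+1,\quad Z=K(2s+1),\quad\Lambda=3mZ+2,\quad J=\Lambda(t+1).$$

The stages are $k=0,\dots,J$, and stage $k$ has height $w(k)=w_0+\lfloor k/\Lambda\rfloor$.

**Rules.** A *rule* is a pair $(\alpha,\alpha')$ of words on the same positions $j,\dots,s$. We use two kinds.

In a *counting rule*, $\alpha'$ is the next word after $\alpha$ having the same height, and $\alpha'_j\ne\alpha_j$. Words with a common prefix are consecutive. Hence replacing the suffix $\alpha$ of a word by $\alpha'$ produces its successor in its set $\mathcal X_w$, and every successor arises in this way. The word $\alpha$ must be the last one with its first letter and height. It is thus determined by $j$, $\alpha_j$ and $\phi(\alpha)$, so there are at most $ns(s+1)$ counting rules.

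For $0\le k<J$, the $k$th *reset rule* consists of the last word of $\mathcal X_{w(k)}$ and the first word of $\mathcal X_{w(k+1)}$.

**Example 1** *If $n=2$ and every $D_r=\{1\}$, the height of a word is its number of ones. The counting rules replace $0\,1^i0^j$ by $1\,0^{j+1}1^{i-1}$, for $i\ge1$ and $j\ge0$.*

A *move* transfers a named good between the broker and another named agent, in a named direction. A rule is carried out by treating each of its positions $r$ in turn, including those with $\alpha_r=\alpha'_r$:

- if exactly one of $\alpha_r,\alpha'_r$ is 0, use the move $\alpha_r\to\alpha'_r$;
- if neither is 0, use the two moves $\alpha_r\to0\to\alpha'_r$;
- if both are 0, use the two moves $0\to1\to0$.

Treat first the positions whose contribution to the height is the same in $\alpha$ and $\alpha'$. Then treat alternately one that raises the height and one that lowers it. The height stays within 1 of its initial value throughout.

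**The graph $G$.** There is a vertex $(k,z)$, called a *junction*, for each $0\le k\le J$ and $0\le z\le ns$. Junctions are connected by *chains*. The chain of a rule is a directed path with new inner vertices. Its arcs are alternately blank and labelled, beginning and ending with a blank arc, and its labels are the moves of the rule in order. It has between 3 and $4s+1$ arcs. The graph contains:

- for each counting rule $(\alpha,\alpha')$, a chain from $(k,z)$ to $(k,z+z(\alpha')-z(\alpha))$, whenever both are junctions;
- for the $k$th reset rule $(\alpha,\alpha')$, a chain from $(k,z(\alpha))$ to $(k+1,z(\alpha'))$;
- one further blank arc, the *bypass*, from $v_P=(0,z(x^P))$ to $v_Q=(J,z(x^Q))$.

Since $J=O(m^4)$, there are $O(m^8)$ vertices. For large $m$ we can give them distinct names in $[2]^h$, and Lemma 2 applies.

Each vertex $v$ has a stage and three further numbers $\hat\phi(v)$, $\hat z(v)$ and $f(v)$. The junction $(k,z)$ has stage $k$, with $\hat\phi=w(k)$, $\hat z=z$ and $f=kWn^s$. Now let $v$ be the inner vertex $l$ arcs along a chain that starts at $v_0$. Suppose the moves on these arcs change $\phi,z,\lambda$ by $\phi',z',\lambda'$. Then $v$ has the same stage as $v_0$, and

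$$\hat\phi(v)=\hat\phi(v_0)+\phi',\qquad\hat z(v)=\hat z(v_0)+z',\qquad f(v)=f(v_0)+l-W\lambda'.$$

We record three properties.

G1. Along a labelled arc, $\hat\phi$ and $\hat z$ change exactly as its move changes $\phi$ and $z$. Along a blank arc other than the bypass, they do not change.

G2. A vertex of stage $k$ has $|\hat\phi-w(k)|\le1$. In particular $0\le\hat\phi\le s$. Also $-ns\le\hat z\le2ns$.

G3. Traversing an arc of a chain, and making its move if it has one, increases $W\lambda+f$ by at least 1.

In G3 the increase is exactly 1 except on the last arc. There it is at least $W-4s=1$ for a counting rule, and at least $Wn^s-W(n^s-1)-4s=1$ for a reset rule.

**States.** A bundle $S$ of the broker is live if $T=S\cap C$ lies on the track of an arc of $G$. A live bundle has a *state*, which is a vertex of $G$. If $T$ belongs to $v$, the state is $v$. Suppose instead that $T$ is the midpoint of an arc from $v$ to $v'$. The state is $v'$ if the arc is labelled and the broker's possession or non-possession of the named good agrees with the outcome of the move. Otherwise it is $v$.

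By the remarks after Lemma 2, we have the following.

(S) A deal between live allocations either preserves the state or changes it along one arc, forwards or backwards. If a transfer of a good changes the state, that arc is labelled with this good, and the broker takes part. The good travels to or from the broker as in the label if the state goes forwards, and in the opposite direction if it goes backwards.

For a live bundle with state $v$, let $\eta(S)$ be the number of elements of $T\triangle\kappa(v)$ in cells 1–5, minus the number in cells 6–10. Then $|\eta|\le m/2$. Each forward step along a track that preserves the state increases $\eta$ by one.

**Utilities.** Let $B$ and $M$ be constants, chosen below. Agent $A_i$ has the following price for good $r$:

$$\pi_i(r)=B\big(i-K\,\mathbf 1_{D_r}(i)\big)+W\,i\,n^{s-r}.$$

For $i\ge1$ put $u_i(S)=\sum_{r\in S\setminus C}\pi_i(r)$. For the broker put

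$$u_0(S)=\sum_{r\in S\setminus C}\pi_0(r)+\begin{cases}M+B\big(K\hat\phi(v)-\hat z(v)\big)+f(v)+\dfrac{\eta(S)}{2m}&\text{if $S$ is live with state $v$,}\\[1mm]-|S\cap C|&\text{if $S$ is dead.}\end{cases}$$

A live allocation with word $x$ and state $v$ thus has welfare $M+BE+F$, where

$$E=\big(z(x)-\hat z(v)\big)-K\big(\phi(x)-\hat\phi(v)\big),\qquad F=W\lambda(x)+f(v)+\frac{\eta(S)}{2m}.$$

We call the integer $E$ the *discrepancy*. Since $|z-\hat z|\le2ns$ and $K>4ns$, it determines both $z-\hat z$ and $\phi-\hat\phi$. It takes at most $Z$ values.

Choose $B$ greater than $Wn^s$ and greater than twice the maximum of $|F|$. Then choose $M$ so that every live allocation has greater welfare than every dead one. The following are immediate.

U1. A deal from a live allocation to a dead one is a loss.

U2. A deal between dead allocations is a loss if it raises $\phi$, or if it gives the broker a control resource.

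U3. A deal between live allocations that is not a loss does not decrease $E$, and hence does not increase $\phi-\hat\phi$.

Finally, let $P$ distribute the goods as $x^P$, give $\kappa(v_P)$ to the broker, and give the remaining control resources to $A_1$. Define $Q$ in the same way from $x^Q$ and $v_Q$.

### 3.4 Proof of Theorem 2

*Part (a).* Starting from $x^P$, apply counting rules until the last word of the current height is reached, and then apply the reset rule. Repeat until stage $J$, and there count up to $x^Q$. The corresponding chains form a walk in $G$ from $v_P$ to $v_Q$.

For each arc of this walk, the broker follows its track by trading control resources with $A_1$. If the arc is labelled, its move is made at the midpoint. By G1, $E=0$ throughout. A deal that preserves the state raises $F$ by $1/(2m)$. A deal that changes the state raises $W\lambda+f$ by at least 1, by G3, and lowers $\eta/(2m)$ by at most $1/2$. Every deal is therefore IR.

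*Part (b).* The broker follows the track of the bypass, using at most $|C|$ deals. The deal that changes the state raises $E$ by $K(t+1)-z(x^Q)+z(x^P)>0$, and the others raise $F$. All are IR. It remains to transfer the $t+1$ goods on which $x^P$ and $x^Q$ differ. The total length is at most $|C|+t+1\le m$.

*Part (c).* Suppose that a path from $P$ to $Q$ has at most $t$ losses and length less than $N_{w_0}$. Its height rises by $t+1$, so its surplus is negative. We obtain a contradiction by showing that its surplus is at least 0.

Consider a hop in which the broker's control set goes from $T$ to $T'$, and the state from $v$ to $v'$. Call it *far* if $|T'\setminus T|\ge8$. If it is not far, Lemma 2(a) shows that $v$ and $v'$ are joined by at most two arcs, ignoring direction. Call it *near* if these can be chosen to avoid the bypass, and *crossing* otherwise.

**Claim 1** *A far hop has surplus at least 7, and a crossing hop has surplus at least 0. A near hop changes the stage by at most 1 and has surplus at least $\hat\phi(v)-\hat\phi(v')$.*

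Along two adjacent arcs other than the bypass, the stage changes by at most 1. So does $\hat\phi$, since no two labelled arcs share an endpoint.

First let the hop contain two or more deals. Its first and last deals transfer control resources, and the first is a loss by U1. By U2, every deal in the hop that raises $\phi$ is a loss. The surplus is therefore at least 1, which suffices for near and crossing hops. In a far hop the broker acquires at least eight control resources. Each acquisition, except possibly the last deal of the hop, is a loss by U1 or U2. This gives surplus at least 7.

Now let the hop be a single deal, so that it is not far. If it is crossing, then by (S) it transfers a control resource, and its surplus is at least 0. If it is near, we must show that $\phi-\hat\phi$ rises by at most the number of losses. By U3, this could fail only if $\phi$ rose by 1 while $\hat\phi$ fell by 1. In that case, by (S), the actual transfer and the transfer recorded by the state would both take the same good to the broker, or both take it from the broker. Two such transfers cannot change the height in opposite directions. This proves Claim 1.

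Removing the far and crossing hops divides the path into *epochs*. Each is a possibly empty sequence of near hops.

**Claim 2** *An epoch raises the stage by at most $3mZ$.*

Remove from the epoch every hop that contains a loss. At most $t+1\le m$ stretches remain. They consist of deals between live allocations, and $E$ is non-decreasing along each. Now remove the deals that raise $E$. This leaves at most $mZ$ *pieces*, on each of which $E$ is constant. Fewer than $mZ$ hops have been removed, and each raises the stage by at most 1. It suffices to show that no piece raises the stage by 3 or more.

Within a piece, $z-\hat z$ is constant. Every transfer of a good changes $z$, while $\hat z$ changes precisely when the state moves along a labelled arc. These two events must therefore coincide. By (S), the good and its direction agree with the label or its reverse. Since $z$ and $\hat z$ change by the same amount, the broker's trading partner also agrees. Thus the state walks in $G$, avoiding the bypass. Each forward traversal of a labelled arc makes exactly its move, each backward traversal makes the reverse move, and the goods do not otherwise move.

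Between successive visits to junctions, this walk either returns the way it came, leaving $x$ unchanged, or traverses a whole chain. Every position of a rule occurs in one of its moves. Hence a forward traversal of the chain of $(\alpha,\alpha')$ requires $x$ to end in $\alpha$, and replaces this suffix by $\alpha'$. A backward traversal does the opposite.

Suppose the piece raises the stage by 3 or more. Then, for some $k$, the walk goes from a junction of stage $k-1$ to one of stage $k+1$, meeting in between only junctions of stage $k$. It first traverses a reset chain, after which $x$ is the first word of $\mathcal X_{w(k)}$. It ends by traversing the next reset chain, which requires $x$ to be the last word of $\mathcal X_{w(k)}$. Each chain traversed in between replaces $x$ by its successor or predecessor. The piece therefore contains more than $N_{w(k)}\ge N_{w_0}$ deals, contrary to assumption. This proves Claim 2.

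By Claim 1, the surplus of an epoch is at least the negative of its increase in $\hat\phi$. Since $3mZ<\Lambda$, Claim 2 and G2 bound this increase by 3. So every epoch has surplus at least $-3$.

Consider an epoch that is not adjacent to a far hop. Each of its ends is an end of the whole path or of a crossing hop. The state there is $v_P$, $v_Q$, or a neighbour of one of these along a blank arc of a chain. Such a state either has stage 0 and $\hat\phi=w_0$, or has stage at least $J-1$ and $\hat\phi=w_1$. As $J-1>3mZ$, the epoch cannot lead from the first kind to the second. Its surplus is therefore at least 0.

Each far hop has surplus at least 7 and is adjacent to two epochs, while crossing hops have non-negative surplus. The total surplus is thus non-negative, which is the required contradiction. Every path with at most $t$ losses has length at least $N_{w_0}$.

It remains to estimate $N_w$ for $w=w_0$. Put $y=N_{w-1}/N_w\le1$. By log-concavity, $N_wy^w$ is the largest of the $s+1$ terms of $q(y)^{s/2}$. Since also $q(y)\le n^2$,

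$$\beta_n(t/m)^m\ \le\ q(y)^{m/2}y^{-(m-t)/2}\ \le\ n^{|C|}(s+1)\,N_w\,y^{\,w-(m-t)/2}.$$

We have $(m-t)/2-w\le(|C|+2)/2$, and hence $w\ge(m-t)/4$. Each word of $\mathcal X_w$ has at least $wa$ Hamming neighbours in $\mathcal X_{w-1}$. Each word of $\mathcal X_{w-1}$ has at most $sb$ in $\mathcal X_w$. Thus $y\ge wa/(sb)\ge(m-t)/(8m)$, and

$$N_{w_0}\ \ge\ \frac{\beta_n(t/m)^m}{n^{|C|}(s+1)}\left(\frac{m-t}{8m}\right)^{(|C|+2)/2}.$$

Since $|C|=O(\log m)$ and $(m-t)/(2m)\le1/2$, part (c) follows for a suitable $c$. □

## 4. Lower Bounds on Path Length – Budgets Close to $m$

In Section 3 the control resources contribute nothing to the height, so that construction cannot handle budgets within $O(\log m)$ of $m$. We now use two registers, each of which keeps time while the resources of the other are moved.

**Theorem 3** *In each case below there is a simple setting, and a deal that can be realised by an IR path, with the stated property.*

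*a. Let $n\ge3$ and let $m$ be sufficiently large. Every path realising the deal with at most $m-2$ losses has length at least $2^{m/41}$.*

*b. Let $n=2$ and let $g$ be an integer with $26\le g\le m/2$. Every path realising the deal with at most $m-g$ losses has length at least $\frac1m\lfloor m/g\rfloor^{\lfloor(g-6)/20\rfloor}-1$.*

*Proof.* For (a) put $p=2$ and $h=\lfloor m/40\rfloor$. For (b) put $p=\lfloor m/g\rfloor$ and $h=\lfloor(g-6)/20\rfloor$. In both cases $20hp\le m$. Put $\Lambda=\lfloor(p^h-1)/m\rfloor$ and $V=m\Lambda$. It suffices to prove the lower bound $\Lambda$, and we may assume $\Lambda\ge2$. Identify $0,\dots,V$ with distinct names in $[p]^h$.

**A sequence of sets.** Split $\mathcal R$ as evenly as possible into $\mathcal R_1$ and $\mathcal R_2$. Place a positive register in $\mathcal R_1$ and a negative register in $\mathcal R_2$. We define a sequence of subsets of $\mathcal R$, called *terms*, in which each step adds or removes one resource.

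The first term is the subset $\kappa(0)$ of the first register. The first register then runs along the tracks $0\to1\to\dots\to V$, after which the second register does the same. The *time* of a term is the number of tracks completed, so it lies between 0 and $2V$. Between tracks we insert the following *slow steps*.

- At times $\Lambda,2\Lambda,\dots$, one step at each time, we prepare the second register. For each cell in turn, add all its resources, and then remove $h$ of them so that it shows 0. Finally add the rest of $\mathcal R_2$.
- At times $V+\Lambda,V+2\Lambda,\dots$, one step at each time, we fill the first register. For each cell in turn, remove its $h$ present resources, and then add all its resources. Finally add the rest of $\mathcal R_1$.

Each list has at most $\lceil m/2\rceil+10h\le m-1$ steps, so the lists finish by times $V-\Lambda$ and $2V-\Lambda$. Every resource undergoes exactly one slow addition. The first term has size $10h$, and the last has size $m-10h$.

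**Claim 3** *Let terms $X,X'$ have times $\tau,\tau'$ with $|\tau-\tau'|\ge2$. Then $|X\setminus X'|\ge8$, unless $\tau<V$ and $\tau'\ge V+\Lambda$.*

If both times are at least $V-1$, the two terms show different names on at least eight cells of the second register. If one time is at most $V-2$ and both are less than $V+\Lambda$, the same holds for the first register. There remains the case $\tau\ge V+\Lambda$ and $\tau'\le V-2$. On all but one cell of the first register, $X$ shows $V$ or contains the whole cell. On all but one cell, $X'$ shows a name less than $V$. Again eight cells meet $X\setminus X'$, proving the claim.

The terms are distinct. If their times differ by at least 2, this follows from Claim 3 with the later term as $X$. Otherwise they lie on one track or on two successive tracks. No resource changes twice along one track, or along two successive tracks of different registers. On successive tracks of one register, Lemma 2(b) shows that equal sets display the common name on both halves of the register. Two such terms are separated only by a slow step, which changes the set.

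**Dividing a path.** In both settings below, the broker's bundle determines a set $X$, and is live exactly when $X$ is a term. The deal to be realised leads from the first term to the last. Consider a path realising it with length less than $\Lambda$.

Call a hop *far* if it changes the time by at least 2. Removing the far hops divides the path into epochs, and the times within an epoch differ by less than $\Lambda$. A far hop from a time less than $V$ to a time at least $V+\Lambda$ is a *leap*. Let $j$ be the number of other far hops. By Claim 3, each of these removes at least eight resources from $X$.

The epoch after a leap stays at times greater than $V$, so two successive far hops cannot both be leaps. There are therefore at most $j+1$ leaps and at most $2j+2$ epochs.

The range of times in an epoch includes at most one slow step, and includes none for the first and last epochs. If there is such a step, let $r^*$ be its resource. No track step in this range involves $r^*$. Track steps alternate between additions and removals, so:

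(∗) over the terms in this range, $|X\setminus\{r^*\}|$ takes at most two consecutive values.

When there is no slow step in the range, references to $r^*$ are to be omitted.

**Two agents.** Let $X$ be the broker's bundle and let $\phi=|X|$. Put $u_1=0$. Put $u_0(X)=i$ if $X$ is the $i$th term, and $u_0(X)=-|X|$ otherwise. The sequence of terms is an IR path.

In any hop, each addition other than the last deal is a loss. Hence every hop has surplus at least $-1$, and a far hop that is not a leap has surplus at least 7. By (∗), an epoch raises $\phi$ by at most 2. The total surplus is at least

$$7j-(j+1)-2(2j+2)\ \ge\ -5 .$$

The path therefore has at least $m-20h-5>m-g$ losses, proving (b).

**Three or more agents.** Let $X=S\triangle\mathcal R_1$, where $S$ is the broker's bundle. Call $A_2,\dots,A_{n-1}$ *outsiders*. A resource of $\mathcal R_1$ is *delivered* if an outsider holds it. A resource of $\mathcal R_2$ is delivered if $A_0$ or $A_1$ holds it. Let $\phi$ be the number of delivered resources. Any deal involving the broker that raises $\phi$ adds an element to $X$.

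For a term $X$, let $\hat\phi(X)$ be the number of slow additions made so far. Let $K$ exceed the number of terms plus $m$. Each outsider has additive utility, with value $-K$ for each resource of $\mathcal R_1$ and $K$ for each resource of $\mathcal R_2$. Together the outsiders contribute $K|\mathcal R_2|-K\phi$ to the welfare. Put $u_1=0$ and

$$u_0(S)=\begin{cases}M+K\hat\phi(X)+i&\text{if $X$ is the $i$th term,}\\|X|&\text{otherwise,}\end{cases}$$

where $M$ is large enough that every live allocation has greater welfare than every dead one.

Initially $A_2$ holds $\mathcal R_2$, agent $A_1$ holds the first term, and the broker holds the rest of $\mathcal R_1$. The broker follows the sequence by trading with $A_2$ at slow additions and with $A_1$ at all other steps. This is possible because the slow addition is the first step involving a resource of $\mathcal R_2$, and the last step involving a resource of $\mathcal R_1$. Throughout, $\phi=\hat\phi$ and each deal raises the welfare by 1. We obtain an IR path from height 0 to height $m$. Its endpoints define the deal.

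Now consider the competing path. A deal that ends in a dead allocation is a loss if it raises $\phi$. If instead it removes an element from $X$, then it either lowers $\phi$ or is a loss, so its surplus is at least 1. The last deal of a hop has surplus at least $-1$, and at least 0 if it is a removal. Hence a hop with $k$ removals has surplus at least $k-1$. Leaps have surplus at least $-1$, and other far hops at least 7.

Fix an epoch. Let $\phi^*$ count the delivered resources other than $r^*$, and temporarily measure surplus using $\phi^*$. We show that each hop in the epoch has non-negative surplus.

Suppose the hop is a single deal that raises $\phi^*$. It does not move $r^*$, so it does not change $\hat\phi$. By the choice of $K$ it is a loss, as required.

In a longer hop, every deal but the last has non-negative surplus. The total can be negative only if the last deal raises $\phi^*$ and every other deal has surplus 0. The first deal is a loss, so it too must raise $\phi^*$. Both of these deals involve the broker, and so both add to $X$ resources other than $r^*$. By (∗), some intervening deal removes a resource other than $r^*$. That deal has surplus at least 1, a contradiction.

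Returning to $\phi$, every epoch has surplus at least $-1$, and the first and last have surplus at least 0. The total surplus is at least

$$7j-(j+1)-2j\ \ge\ -1 .$$

The path therefore has at least $m-1$ losses, proving (a). □

**Corollary 2** *Fix $n\ge2$ and a non-negative integer function $t(m)$. Then $\rho(n,m,t(m))$ is bounded by a polynomial in $m$ if and only if either*

*a. $n=2$ and $m-t(m)$ is bounded above, or*

*b. $n\ge3$ and $t(m)\ge m-1$ for all sufficiently large $m$.*

*Proof.* For $n\ge3$, use Theorem 3(a) and $\rho(n,m,m-1)\le m$.

For $n=2$ and $1\le g\le m$, Theorem 1 gives

$$\rho(2,m,m-g)\ \le\ 2\cdot2^{mH(g/(2m))}+m\ \le\ 2(6m/g)^{g/2}+m ,$$

which is polynomial for fixed $g$. Conversely, suppose $m-t(m)$ is unbounded above. For every fixed $g$, we then have $t(m)\le m-g$ infinitely often. By Theorem 3(b), no polynomial bound is possible. □

## 5. Related Work

The closest earlier results concern the case $t=0$.

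a. An IR path, when one exists, need not be longer than $n^m-(n-1)m$ (Sandholm, 1998).

b. For $m\ge7$ and every $n\ge2$, it may need length $(77/256)2^m-2$. With monotone utilities Dunne obtains $\Omega(2^{m/2})$. Both bounds use the snake-in-the-box codes of Abbott and Katchalski (1991); see Dunne (2005).

c. Deciding whether an IR path exists is NP-hard (Dunne, Wooldridge, & Laurence, 2005), and is PSPACE-complete for utilities given by straight-line programs (Dunne & Chevaleyre, 2008).

d. If every utility is additive, $m$ rational $O$-contracts suffice to reach an optimal allocation (Endriss & Maudet, 2005).

At $t=0$, Corollary 1 gives $n^m/m^{O(1)}$ with only one non-additive agent. For two agents with unrestricted utilities this is weaker than (b) by a polynomial factor. We know of no earlier work determining the worst-case length for a positive budget. The device of giving low welfare to everything off a designated route is Dunne's.

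Lemma 1 belongs to a well-developed theory. For $n=2$, Harper (1966) gives the exact extremal sets. Alon, Boppana, and Spencer (1998) treat powers of general graphs asymptotically. Our contribution is that the isoperimetric bound is attained by contract paths, even when they may use many short-cuts and welfare must be a sum of individual utilities.

Paths that resist short-cuts appear as circuit codes (Singleton, 1966) and as long path problems for evolutionary algorithms (Horn, Goldberg, & Deb, 1994). If all distant parts of a binary path are required to be more than $t$ apart, the Plotkin bound stops the approach at $t=m/2$. Our registers guarantee only constant separation, and the height accounts for the rest of the budget. Rewriting repeated copies of a codeword one after another, as our tracks do, is also the idea behind the robust Gray codes of Lolck and Pagh (2024).

In local search, there are instances in which every ascent from a given start is exponentially long (Schäffer & Yannakakis, 1991; Kaznatcheev & Volgering, 2026). These results do not permit downhill steps. Cohen, Jeavons, Kaznatcheev, van Marle, and Vazquez Alferez (2026) and Kaznatcheev (2026) study objectives that become additive once a small set of control variables is fixed. The latter runs those variables along a snake. For two agents, the welfare function of Section 3 has this form, with $O(\log m)$ control variables. Cohen et al. show that some local optimum is then reachable by a polynomially short ascent. This is consistent with Theorem 2, which concerns a prescribed target.

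## 6. Conclusions and Further Work

We have examined the relaxation proposed by Dunne (2005), in which a contract path may contain a bounded number of irrational deals. For a fixed number of agents and any budget $t\le(1-\varepsilon)m$, we have determined the worst-case length up to a polynomial factor. At every such budget, one further irrational deal can reduce this length to $m$. No budget $o(m)$, nor even $(1-\varepsilon)m$, guarantees polynomial length for the deals that have an IR path.

For two agents, Corollaries 1 and 2 also hold without side payments, if arbitrary utility functions are allowed. Replacing the two utilities by $\sigma$ and 0 makes individual rationality coincide with cooperative rationality, which requires that no agent lose and some agent gain. The proof of Theorem 1 applies unchanged to that notion.

Three questions remain. First, for $n\ge3$ and $t=m-2$, our bounds are $2^{m/41}$ and $O(m(ab)^{m/2})$. We have not optimised the former, and do not know the true base. Secondly, our targets are prescribed and are not claimed to be optimal. For three or more agents, it would be of interest to know whether the same trade-off holds for reaching an allocation of maximum welfare. Finally, we have counted losses without regard to their size. Limiting the total welfare given up along a path is a different relaxation, and may be more useful in practice.
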